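# LIPSCHITZIAN PROPERTIES OF FRÉCHET SUBDIFFERENTIALS WITHOUT PROX-REGULARITY OR INTERIORITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bačák, Borwein, Eberhard and Mordukhovich proved that a lower semicontinuous, prox-regular and subdifferentially continuous function on a Hilbert space is locally $C^{1,1}$ if its subdifferential is Lipschitz-like. Under their hypotheses the limiting and Fréchet subdifferentials agree locally. Working with the Fréchet subdifferential of an arbitrary lower semicontinuous function, we extend their theorem in two ways. First, the conclusion holds without either regularity assumption in every Asplund space, and in no other Banach space. Second, in Hilbert spaces we require the Lipschitz-like property only relative to the local domain of the subdifferential, which may have empty interior. This forces the subdifferential to have locally affine values and the function to be $C^{1,1}$ along a $C^{1,1}$ manifold through the reference point. After the reference subgradient is subtracted, the function grows linearly off this manifold exactly when a uniformity condition holds at that point. The condition is automatic in finite codimension and can fail in infinite codimension.

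*Mathematics Subject Classification.* 49J52, 49J53, 46C05.

*Key words and phrases.* Fréchet subdifferential, Aubin property, infimal convolutions, Asplund spaces, partial smoothness.

## 1. INTRODUCTION

The subject of this paper is the smoothness that a *Lipschitzian subdifferential* imposes on a function. Kenderov [9] showed that inner semicontinuity makes a monotone mapping single-valued. Levy and Poliquin [10] carried this principle over to subdifferentials of prox-regular functions on $\mathbb R^n$. Bačák, Borwein, Eberhard and Mordukhovich then proved the following in Hilbert spaces [1, Theorem 5.4]. If $f$ is lower semicontinuous (lsc), prox-regular and subdifferentially continuous at $\bar x\in\operatorname{int}(\operatorname{dom}\partial f)$ for $\bar v$, and $\partial f$ is Lipschitz-like around $(\bar x,\bar v)$, then $f$ is $C^{1,1}$ near $\bar x$.

These results have two limitations. They assume some monotonicity in advance. They also require subgradients close to $\bar v$ at *all* points close to $\bar x$, and so say nothing about a function such as $|x_1|+x_2^2$ at the origin. We remove both limitations for the Fréchet subdifferential $\hat\partial f$, which agrees locally with $\partial f$ under the hypotheses of [1].

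Theorem 3.2 addresses the first. If $f$ is any lsc function on an Asplund space and $\hat\partial f$ is Lipschitz-like with modulus $L$, then $f$ locally has an $L$-Lipschitz derivative. The same holds for the limiting subdifferential, provided that $\bar v$ is a Fréchet subgradient and the two subdifferentials agree near $\bar v$ outside a meager set of points.

Our principal result, Theorem 6.1, addresses both limitations in Hilbert spaces. We compare the values of $\hat\partial f$ only at points that carry a subgradient near $\bar v$, and assume nothing about the shape of the set of these points. We obtain a $C^{1,1}$ manifold through $\bar x$ on which $f$ is $C^{1,1}$, a formula for subgradients along it, and a criterion for linear growth away from it. The situation of [1] is the case of codimension zero.

The proof has two main ingredients. An iterative construction shows that the values of $\hat\partial f$ are locally affine. We then transport *infimal convolutions* of $f$ with multiples of the norm along the flows of vector fields orthogonal to these values.

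Section 2 collects definitions and tools, and Section 3 treats Asplund spaces. Sections 4 and 5 develop the two ingredients just described. Section 6 contains the principal result, a comparison with the literature on partial smoothness, and examples showing its limits. Our notation mostly follows [1, 15].

## 2. SOME PRELIMINARIES

Throughout, $X$ is a real Banach space and $H$ is a real Hilbert space, not necessarily separable. Open and closed balls are written $B_r(x)$ and $\overline B_r(x)$. Functions take values in $(-\infty,\infty]$, and $\delta_\Omega$ is the indicator function of $\Omega$. A mapping is $C^{1,1}$ if it has a Lipschitz Fréchet derivative.

We write $x_j\to^f x$ if $x_j\to x$ and $f(x_j)\to f(x)$. A subset of $\operatorname{dom}f$ is *$f$-open* if it is open for the metric $\|x-y\|+|f(x)-f(y)|$ on $\operatorname{dom}f$. Adding a continuous affine function to $f$ does not change these notions.

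For $x\in\operatorname{dom}f$, the *Fréchet subdifferential* $\hat\partial f(x)$ is the closed convex set of all $v\in X^*$ with
$$f(z)\ge f(x)+\langle v,z-x\rangle-o(\|z-x\|)\quad\text{as }z\to x.$$
It is empty outside $\operatorname{dom} f$. In an Asplund space, the *limiting subdifferential* $\partial f(x)$ consists of the weak$^*$ limits of sequences $v_j\in\hat\partial f(x_j)$ with $x_j\to^f x$. In Hilbert spaces this is the subdifferential used in [1]. We write $\partial_s f(x)$ for the set of *norm* limits of such sequences. Thus $\hat\partial f\subset\partial_s f\subset\partial f$, and $\partial_s f=\partial f$ in finite dimensions.

**Definition 2.1.** *A mapping $F:X\rightrightarrows X^*$ is* INNER SEMICONTINUOUS *at a point $(x,v)$ of its graph if $\operatorname{dist}(v,F(y))\to0$ as $y\to x$. It is* LIPSCHITZ-LIKE *with modulus $L$ around a point $(\bar x,\bar v)$ of its graph if, for some $\varepsilon>0$,*
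$$F(x)\cap B_\varepsilon(\bar v)\subset F(y)+L\|x-y\|\overline B_1(0)\quad\text{for all }x,y\in B_\varepsilon(\bar x).$$

**Definition 2.2.** *Let $\bar v\in\hat\partial f(\bar x)$ and $\varepsilon>0$. The* LOCAL DOMAIN *of $\hat\partial f$ is*
$$D_\varepsilon:=\{x\in B_\varepsilon(\bar x)\mid f(x)<f(\bar x)+\varepsilon,\ \ \hat\partial f(x)\cap B_\varepsilon(\bar v)\ne\emptyset\}.$$
*We call $\hat\partial f$* RELATIVELY LIPSCHITZ-LIKE *around $(\bar x,\bar v)$ with constants $(L,\varepsilon)$ if*
$$\hat\partial f(x)\cap B_\varepsilon(\bar v)\subset\hat\partial f(y)+L\|x-y\|\overline B_1(0)\quad\text{for all }x,y\in D_\varepsilon.\tag{1}$$

This is the Aubin property relative to a set (see, e.g., [2]), the set being $D_\varepsilon$. It is implied by the ordinary Lipschitz-like property.

**Definition 2.3.** (i) *The function $f$ is* PROX-REGULAR *at $\bar x$ for $\bar v\in\partial f(\bar x)$ if there is $\vartheta\geq 0$ such that*
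$$f(z)\ge f(x)+\langle v,z-x\rangle-\tfrac\vartheta2\|z-x\|^2$$
*whenever $v\in\partial f(x)$ and $(z,x,f(x),v)$ is close enough to $(\bar x,\bar x,f(\bar x),\bar v)$.*

(ii) *It is* SUBDIFFERENTIALLY CONTINUOUS *at $\bar x$ for $\bar v$ if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in the graph of $\partial f$.*

(iii) *It is* UNIFORMLY SUBDIFFERENTIABLE *at $\bar x$ for $\bar v\in\hat\partial f(\bar x)$ if there is $\rho>0$ such that, for every $\eta>0$, all $z$ in some neighborhood of $\bar x$ satisfy*
$$f(z)\ge f(\bar x)+\langle v,z-\bar x\rangle-\eta\|z-\bar x\|\quad\text{for all }v\in\hat\partial f(\bar x)\cap\overline B_\rho(\bar v).$$

Property (iii) involves subgradients at $\bar x$ only. It follows from prox-regularity. By compactness, it also holds whenever $\hat\partial f(\bar x)$ is finite-dimensional.

Besides Ekeland's variational principle, we use the following known results.

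**Proposition 2.4.** (i) (Fuzzy sum rule [15, Theorem 2.33].) *Let $X$ be Asplund, $f$ lsc, and $\psi$ convex and Lipschitz. If $f+\psi$ has a finite local minimum at $x$, then there are $x_j\to^f x$, $x_j'\to x$, $v_j\in\hat\partial f(x_j)$ and $v_j'\in\partial\psi(x_j')$ with $\|v_j+v_j'\|\to0$.*

(ii) ([15, Theorem 3.52].) *Let $X$ be Asplund and $f$ be lsc and finite at $x$. If all Fréchet subgradients at points near $x$ have norm at most $\eta$, then $f$ is $\eta$-Lipschitz near $x$.*

(iii) (Stegall's principle [5, Chapter 1].) *If $g$ is proper, lsc and bounded below on a closed ball of $H$, then $g+\langle p,\cdot\rangle$ attains its minimum over the ball for some $p$ of arbitrarily small norm.*

(iv) (Kirszbraun's theorem [3, Chapter 1].) *A Lipschitz mapping from a subset of $H$ into a Hilbert space extends to $H$ with the same constant.*

The next lemma takes the place of monotonicity. It is an elementary relative of Zajíček's results on exceptional sets of subdifferentiability [19, 20].

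**Lemma 2.5.** *Let $f:X\to(-\infty,\infty]$, $v,w\in X^*$ and $0<2\eta<\|v-w\|$. The set of points $x$ at which $\hat\partial f(x)$ meets both $B_\eta(v)$ and $B_\eta(w)$ is meager.*

*Proof.* The set is covered by the sets $Z_m$, $m\in\mathbb N$, consisting of those $x\in\operatorname{dom}f$ for which
$$f(z)\ge f(x)+\langle u,z-x\rangle-\eta\|z-x\|\quad\text{for }u\in\{v,w\}\text{ and }z\in B_{1/m}(x).$$
If $x,y\in Z_m$ and $\|x-y\|<1/m$, adding two such inequalities gives $\langle v-w,y-x\rangle\le2\eta\|y-x\|$. The points $y\in B_{1/m}(x)$ violating this estimate form an open set that misses $Z_m$ and has $x$ in its closure. Hence $Z_m$ is nowhere dense. □

**Infimal convolutions.** Suppose that $\kappa,r>0$ and
$$f(0)=0,\qquad f(x)\ge-\tfrac\kappa2\|x\|\quad\text{on }\overline B_r(0).\tag{2}$$
For $k\ge\kappa$ put
$$E_k(z):=\inf_{x\in\overline B_r(0)}\big(f(x)+k\|x-z\|\big).$$
These functions are finite, $k$-Lipschitz and nondecreasing in $k$. They satisfy $E_k(0)=0$, $E_k(z)\le k\|z\|$, and $E_k\le f$ on $\overline B_r(0)$. By (2) and the triangle inequality, for $x\in\overline B_r(0)$ and $\sigma\ge0$ we have
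$$f(x)+k\|x-z\|\le k(\|z\|+\sigma)\ \Longrightarrow\ \|x\|\le4\|z\|+2\sigma,\quad |f(x)|\le k(2\|z\|+\sigma).\tag{3}$$
In particular, the infimum defining $E_k(z)$ may be restricted to $\|x\|\le4\|z\|$. If $\|w\|\le k$, then $k\|x-z\|\ge\langle w,z-x\rangle$, and therefore
$$f\ge\langle w,\cdot\rangle-\eta\|\cdot\|\ \text{ on }\overline B_{4\|z\|}(0)\ \Longrightarrow\ E_k(z)\ge\langle w,z\rangle-4\eta\|z\|.\tag{4}$$

## 3. LIPSCHITZ-LIKE SUBDIFFERENTIALS IN ASPLUND SPACES

We first show that a gap in the norms of subgradients forces Lipschitz continuity.

**Lemma 3.1.** *Let $X$ be Asplund and let $f$ be lsc and satisfy* (2). *Suppose that no $v\in\hat\partial f(x)$ with $x\in B_r(0)$ has $\kappa/2<\|v\|<2\kappa$. Then $f$ is $\kappa$-Lipschitz on $B_{r/8}(0)$.*

*Proof.* It suffices to show that $f=E_\kappa$ on this ball. Suppose that $\|z\|<r/8$ and $E_\kappa(z)<f(z)$. Take $\sigma\in(0,r/8)$ with $E_\kappa(z)+\kappa\sigma<f(z)$. Ekeland's principle gives a point $y$ with $f(y)+\kappa\|y-z\|\le E_\kappa(z)+\kappa\sigma$ that minimizes $f+\psi$ over $\overline B_r(0)$, where
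$$\psi:=\kappa\|\cdot-z\|+\tfrac\kappa4\|\cdot-y\|.$$
Then $y\ne z$, and $\|y\|<r$ by (3). Away from $z$, all subgradients of $\psi$ have norm in $[3\kappa/4,5\kappa/4]$. Proposition 2.4(i) now produces a subgradient of $f$ of the excluded kind. □

**Theorem 3.2.** *Let $X$ be Asplund, $f$ lsc and $\bar v\in\hat\partial f(\bar x)$. Let $F=\hat\partial f$ or, more generally, let $F\supset\hat\partial f$ be a mapping such that, for some $\varepsilon>0$,*
$$F(x)\cap B_\varepsilon(\bar v)\subset\hat\partial f(x)\quad\text{for all }x\in B_\varepsilon(\bar x)\text{ outside a meager set}.\tag{5}$$

(i) *If $F$ is inner semicontinuous at all points of its graph near $(\bar x,\bar v)$, then $f$ is $C^1$ near $\bar x$.*

(ii) *If $F$ is Lipschitz-like around $(\bar x,\bar v)$ with modulus $L$, then $f$ is $C^{1,1}$ near $\bar x$ and $\nabla f$ is $L$-Lipschitz there.*

*Proof.* We may assume $\bar x=0$, $\bar v=0$ and $f(0)=0$. For (i), reduce $\varepsilon$ so that $F$ is inner semicontinuous at all graph points in $B_\varepsilon(0)\times V$, where $V:=B_\varepsilon(0)\subset X^*$.

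Suppose that $\|x\|<\varepsilon$ and $F(x)\cap V$ contains two points $v\ne w$. Choose $0<\eta<\|v-w\|/2$ with $B_\eta(v)\cup B_\eta(w)\subset V$. For all $y$ near $x$, the set $F(y)$ meets both balls. By (5), so does $\hat\partial f(y)$ outside a meager set. This contradicts Lemma 2.5 and Baire's theorem.

Inner semicontinuity now gives $F(x)\cap V=\{g(x)\}$ near $0$, with $g$ continuous and $g(0)=0$. Put $\kappa:=\varepsilon/2$, and take $r$ so small that (2) holds and $\|g\|\le\kappa/2$ on $B_r(0)$. By Lemma 3.1, $f$ is $\kappa$-Lipschitz on $U:=B_{r/8}(0)$. All its Fréchet subgradients on $U$ thus lie in $V$, so $\hat\partial f(x)\subset\{g(x)\}$ on $U$.

For $x\in U$ and any $\eta>0$, Proposition 2.4(ii) shows that $f-\langle g(x),\cdot\rangle$ is $\eta$-Lipschitz near $x$. Hence $\nabla f=g$ on $U$, which proves (i).

The hypothesis of (ii) implies that of (i). For $x,y$ near $0$, some element of $F(y)$ lies within $L\|x-y\|$ of $g(x)$. It belongs to $V$ and therefore equals $g(y)$. This proves (ii). □

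**Remark 3.3.** Under prox-regularity and subdifferential continuity, the graphs of $\partial f$ and $\hat\partial f$ coincide near $(\bar x,\bar v)$. Theorem 3.2(ii) with $F=\partial f$ therefore contains [1, Theorem 5.4].

For $F=\partial f$, condition (5) cannot simply be dropped, as a variant of a classical construction shows (cf. [16]). Let $\chi:\mathbb R\to\{-1,1\}$ be measurable and take each value on a set of positive measure in every interval. Put $f(x):=\int_0^x|t|\chi(t)\,dt$, so that $f'(0)=0$. If $|v|<|x|$, then $t\mapsto f(t)-vt$ is monotone on no interval near $x$, and so has local minimizers arbitrarily close to $x$. It follows that $\partial f(x)=[-|x|,|x|]$. This mapping is Lipschitz, but $f$ is $C^1$ on no interval.

The Asplund assumption is also necessary. The use of rough norms for such converses is familiar; compare [8].

**Proposition 3.4.** *On every non-Asplund Banach space there is a discontinuous lsc function $f$ with $\hat\partial f(x)=\{0\}$ for all $x$.*

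*Proof.* By [6, Theorem I.5.3], the space has an equivalent norm such that
$$\limsup_{h\to0}\frac{\|x+h\|+\|x-h\|-2\|x\|}{\|h\|}>0\quad\text{for every }x.$$
Let $f=1$ on the open unit ball of this norm and $f=0$ elsewhere. Then $f$ is lsc, every point is a local minimizer, and $f$ is locally constant off the unit sphere.

Let $\|x\|=1$ and $v\in\hat\partial f(x)$. Then $\langle v,z-x\rangle\le o(\|z-x\|)$ for $\|z\|\ge1$. Taking $z=(1+t)x$ with $t\downarrow0$ gives $\mu:=-\langle v,x\rangle\ge0$. Taking $z=(x+h)/\|x+h\|$ gives
$$\langle v,h\rangle+\mu(\|x+h\|-1)\le o(\|h\|).$$
Adding the inequalities for $h$ and $-h$ yields $\mu=0$, and then $v=0$. □

## 4. AFFINE STRUCTURE OF SUBDIFFERENTIALS

From now on $f:H\to(-\infty,\infty]$ is lsc. We write $K(x):=\hat\partial f(x)$ and let $A(x)$ be the closed affine hull of $K(x)$. In this section and the next we are given an $f$-open set $W$ and an open convex set $V\subset H$. With $D:=\{x\in W\mid K(x)\cap V\ne\emptyset\}$, we assume that
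$$K(x)\cap V\subset K(y)+L\|x-y\|\overline B_1(0)\quad\text{for all }x,y\in D.\tag{6}$$
Condition (1) has this form. The form is preserved, with $W$ and $V$ suitably translated, when we translate the variable or add a continuous affine function to $f$.

**Lemma 4.1.** *Let $g:H\to(-\infty,\infty]$ be lsc with $g(0)=0$ and $0\in\hat\partial g(0)$. Let $z_j\to0$, $t_j:=\|z_j\|>0$ and $\limsup g(z_j)/t_j\le0$. For every $\eta>0$ there are $r>0$ and points $y_j$ with $\|y_j-z_j\|=o(t_j)$ and $g(y_j)=o(t_j)$ such that, for large $j$, the set $\hat\partial g(y_j)$ meets $\overline B_\eta(0)$ and*
$$g(z)\ge g(y)-\eta\|z-y\|\quad\text{for all }z\in\overline B_r(0)\text{ and }y\in\{0,y_j\}.$$

*Proof.* Choose $r$ with $g\ge-\frac\eta4\|\cdot\|$ on $\overline B_r(0)$. By Stegall's principle there are $p_j$ with $\|p_j\|\le t_j$ and minimizers $y_j$ of $g+\psi_j$ over this ball, where
$$\psi_j(z):=\tfrac\eta2\big(\|z-z_j\|^2+t_j^4\big)^{1/2}+\langle p_j,z\rangle.$$
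Comparison with $z_j$ gives
$$g(y_j)+\big(\tfrac\eta2-t_j\big)\|y_j-z_j\|\le g(z_j)+\tfrac\eta2t_j^2\le o(t_j).$$
Since $g(y_j)\ge-\frac\eta4(\|y_j-z_j\|+t_j)$, we get $\|y_j\|=O(t_j)$. Then $0\in\hat\partial g(0)$ gives $g(y_j)\ge-o(t_j)$, and the same display yields $\|y_j-z_j\|=o(t_j)$ and $g(y_j)=o(t_j)$. For large $j$, the point $y_j$ is interior to the ball, and $\psi_j$ is smooth and $\eta$-Lipschitz. The remaining assertions follow. □

The next proof constructs a point of subdifferentiability through rapidly decreasing corrections, in the spirit of the Borwein–Preiss principle [4].

**Theorem 4.2.** *Under* (6), *we have $K(x)\cap V=A(x)\cap V$ for every $x\in D$.*

*Proof.* Suppose that equality fails at $x_0\in D$.

*Step 1: normalization.* The set $K(x_0)\cap V$ is a nonempty, proper, relatively closed subset of the connected set $A(x_0)\cap V$. Hence some $b\in K(x_0)\cap V$ is a limit of points of $A(x_0)\setminus K(x_0)$. Choose $\rho>0$ with $B_{2\rho}(b)\subset V$, and choose $p\in A(x_0)\setminus K(x_0)$ with $\|p-b\|<\rho$. After subtracting $\langle p,\cdot\rangle$ from $f$, we have
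$$0\in A(x_0),\qquad 0<\operatorname{dist}(0,K(x_0))<\rho,\qquad B_\rho(0)\subset V.$$

For $x\in D$, let $v(x)$ be the element of least norm in $K(x)$, and put $v_0:=v(x_0)$. Then $\langle w-v_0,v_0\rangle\ge0$ for all $w\in K(x_0)$. Equality cannot hold for all such $w$, since it would extend to $w=0\in A(x_0)$. By convexity, there is $w_0\in K(x_0)\cap V$ with $\langle w_0-v_0,v_0\rangle>0$.

The mapping $v(\cdot)$ is continuous relative to $D$ at every $x\in D$ with $\|v(x)\|<\rho$. Indeed, for $y\in D$ near $x$, condition (6) gives $\|v(y)\|\le\|v(x)\|+L\|x-y\|<\rho$. Applied again, it gives $u\in K(x)$ with $\|u-v(y)\|\le L\|x-y\|$. Then $\|u-v(x)\|^2\le\|u\|^2-\|v(x)\|^2\to0$ as $y\to x$.

Choose $\alpha>0$ such that $Q:=\overline B_\alpha(v_0)\subset B_\rho(0)\setminus\{0\}$ and
$$\langle w-u,u\rangle>0\quad\text{whenever }u\in Q\text{ and }\|w-w_0\|\le\alpha.\tag{7}$$
Next choose $\beta>0$ such that $L\beta\le\alpha$ and $v(x)\in Q$ for $x\in D\cap\overline B_\beta(x_0)$. By lower semicontinuity, we may also require that every $x\in\overline B_\beta(x_0)$ with $f(x)\le f(x_0)$ lies in $W$.

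*Step 2: one descent step.* Let $x\in D\cap B_\beta(x_0)$, $v:=v(x)$ and $\eta>0$. We claim that, for every sufficiently small $r>0$, there are points $y\in D\setminus\{x\}$ arbitrarily close to $x$ such that
$$f(y)<f(x),\qquad\|v(y)-v\|\le\eta,\qquad\Big\|\frac{x-y}{\|x-y\|}-\frac v{\|v\|}\Big\|\le\eta,\tag{8}$$
$$f(z)\ge f(\xi)+\langle v,z-\xi\rangle-\eta\|z-\xi\|\quad\text{for }z\in\overline B_r(x)\text{ and }\xi\in\{x,y\}.\tag{9}$$

We may assume $\overline B_\eta(v)\subset V$. If $0<k<\|v\|$, then $x$ is not a local minimizer of $f+k\|\cdot-x\|$. Otherwise Proposition 2.4(i) would give $\xi_j\to^f x$ with $\limsup\operatorname{dist}(0,K(\xi_j))\le k$. These points would eventually lie in $D$, contradicting the continuity of $v(\cdot)$.

Consequently there are $z_j\to x$ with $\tau_j:=\|z_j-x\|>0$ and
$$f(z_j)\le f(x)-\|v\|\tau_j+o(\tau_j).$$
As $v\in K(x)$, we get $\langle v,z_j-x\rangle\le-\|v\|\tau_j+o(\tau_j)$, and so $(x-z_j)/\tau_j\to v/\|v\|$. Lemma 4.1 applies to $g:=f(x+\cdot)-f(x)-\langle v,\cdot\rangle$ and the points $z_j-x$. It gives points $y_j=z_j+o(\tau_j)$ that satisfy (9) and have
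$$f(y_j)=f(x)-\|v\|\tau_j+o(\tau_j),\qquad K(y_j)\cap\overline B_\eta(v)\ne\emptyset.$$
For large $j$ they lie in $D$ and satisfy (8). This proves the claim.

*Step 3: iteration.* Put $\eta_n:=2^{-n-2}$. Starting from $x_0$, apply Step 2 at $x_n$ with $\eta=\eta_n$. We choose first a radius $r_n$ and then a point $x_{n+1}$, in such a way that
$$r_0\le\beta,\qquad t_n:=\|x_{n+1}-x_n\|\le\eta_nr_n,\qquad r_{n+1}\le t_n.$$
Since $t_{n+1}\le t_n/2$, all iterates stay within $2t_0\le\beta/2$ of $x_0$, so the process continues. The iterates converge to a point $x_*$ with
$$\|x_*-x_n\|\le2t_n\le r_n/2,\qquad\|x_*-x_{n+1}\|\le\eta_nr_{n+1}\le\eta_nt_n.\tag{10}$$
By (8) and lower semicontinuity, $f(x_*)\le f(x_n)$ for all $n$, so $x_*\in W$. By (8) and (10), the vectors $v_n:=v(x_n)$ converge to some $v_*\in Q$, and
$$(x_n-x_*)/t_n\to v_*/\|v_*\|.\tag{11}$$

We show that $v_*\in K(x_*)$. Given $z$ with $0<\|z-x_*\|<r_0/2$, choose $n$ with $r_{n+1}/2\le\|z-x_*\|<r_n/2$. By (10), we have $z\in\overline B_{r_n}(x_n)$ and $\|x_*-x_{n+1}\|\le2\eta_n\|z-x_*\|$. Hence (9), with $\xi=x_{n+1}$, gives
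$$f(z)\ge f(x_*)+\langle v_n,z-x_*\rangle-2(\rho+1)\eta_n\|z-x_*\|.$$
Since $n\to\infty$ as $z\to x_*$, we obtain $v_*\in K(x_*)$. In particular, $x_*\in D$.

By (6) there is $w\in K(x_*)$ with $\|w-w_0\|\le\alpha$. Using (9) with $\xi=x_n$ and $z=x_*$, we find
$$\langle w,x_n-x_*\rangle-o(t_n)\le f(x_n)-f(x_*)\le\langle v_n,x_n-x_*\rangle+2\eta_nt_n.$$
Dividing by $t_n$ and using (11) gives $\langle w-v_*,v_*\rangle\le0$. This contradicts (7). □

For the rest of this section and in Section 5, we also assume the normalization
$$0\in W,\qquad f(0)=0,\qquad0\in K(0),\qquad V=B_\varepsilon(0).\tag{12}$$
Then $N:=A(0)$ is a closed subspace. Put $T:=N^\perp$, and write $v=v_T+v_N$ accordingly. Set
$$W_0:=\{x\in W\mid L\|x\|<\varepsilon/8\},\qquad D_0:=D\cap W_0.$$

**Proposition 4.3.** *There are Lipschitz mappings $q:D_0\to T$ and $S:D_0\to\mathcal L(T,N)$ with $q(0)=0$, $S(0)=0$ and $\|S(x)\|\le1$ such that*
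$$A(x)=\{v\in H\mid v_T+S(x)^*v_N=q(x)\}\quad\text{for all }x\in D_0.\tag{13}$$

*Proof.* Let $x,y\in D_0$, and let $N(x)$ be the subspace parallel to $A(x)$. By (6) there is $u\in K(x)$ with $\|u\|\le L\|x\|<\varepsilon/8$. For a unit vector $n\in N(x)$, Theorem 4.2 gives $u\pm\frac\varepsilon2n\in K(x)\cap V$. Both points lie within $L\|x-y\|$ of $A(y)$, so
$$\operatorname{dist}(n,N(y))\le2L\|x-y\|/\varepsilon.$$

Apply this to the pairs $(x,0)$ and $(0,x)$. Every unit vector of either $N(x)$ or $N$ then lies within $1/4$ of the other space. Hence the orthogonal projection $N(x)\to N$ is bounded below, and no unit vector of $N$ is orthogonal to its range. It is therefore an isomorphism. Also $\|n_T\|\le\|n_N\|$ for $n\in N(x)$. Thus $N(x)=\{w-S(x)^*w\mid w\in N\}$ for an operator $S(x)$ of norm at most $1$. This gives (13) with $q(x)=u_T+S(x)^*u_N$, so that $\|q(x)\|\le2L\|x\|<\varepsilon/4$.

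If $w\in N$ and $\|w\|\le\varepsilon/4$, then $q(x)-S(x)^*w+w$ belongs to $A(x)\cap V=K(x)\cap V$. It lies within $L\|x-y\|$ of $A(y)$, and so
$$\|q(x)-q(y)-(S(x)-S(y))^*w\|\le2L\|x-y\|.$$
Taking $w=0$, and then $\pm w$, gives the Lipschitz constants $2L$ for $q$ and $8L/\varepsilon$ for $S$. □

## 5. INFIMAL CONVOLUTIONS ALONG FLOWS

Formula (13) is a system of first-order linear equations satisfied by the *small* subgradients of $f$. We integrate it by a comparison argument of the kind used for flow invariance [5, Chapter 4]. The convolutions $E_k$ with $k<\varepsilon$ ensure that only small subgradients occur. Unlike in Frobenius theorems for Lipschitz distributions, such as [14], no involutivity is assumed.

Extend $q$ and $S$ by continuity to $\overline{D_0}$, and let $\Lambda>0$ be a common Lipschitz constant. For each unit vector $e\in T$, use Proposition 2.4(iv) to extend $S(\cdot)e$ and $\langle q(\cdot),e\rangle$ to $H$. Compose the first extension with the projection onto the closed unit ball of $N$, and add $e$. We obtain $\Lambda$-Lipschitz mappings $Y_e:H\to e+N$ and $h_e:H\to\mathbb R$ with $\|Y_e\|\le2$ and
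$$Y_e(x)=e+S(x)e,\qquad h_e(x)=\langle q(x),e\rangle\quad\text{for }x\in\overline{D_0}.\tag{14}$$
By (13),
$$\langle v,Y_e(x)\rangle=h_e(x)\quad\text{for }x\in D_0\text{ and }v\in K(x).\tag{15}$$

Let $(\phi_t^e)_{t\in\mathbb R}$ be the flow of $Y_e$. A *path* is a finite, possibly empty, list $\pi=((e_1,t_1),\dots,(e_m,t_m))$ of unit vectors $e_i\in T$ and real numbers $t_i$. Its length is $|\pi|:=\sum|t_i|$. Given $z_0=z$, put $z_i:=\phi_{t_i}^{e_i}(z_{i-1})$ and
$$\Psi_\pi(z):=z_m,\qquad I_\pi(z):=\sum_{i=1}^m\int_0^{t_i}h_{e_i}\big(\phi_s^{e_i}(z_{i-1})\big)\,ds.$$
Then $\|\Psi_\pi(z)-z\|\le2|\pi|$ and $(\Psi_\pi(z))_T=z_T+\sum t_ie_i$. The reversed path $\pi^-:=((e_m,-t_m),\dots,(e_1,-t_1))$ satisfies $\Psi_{\pi^-}=\Psi_\pi^{-1}$ and $I_{\pi^-}\circ\Psi_\pi=-I_\pi$. If $\Lambda|\pi|\le1/2$, Gronwall's inequality shows that
$$\Psi_\pi\text{ and }\Psi_\pi^{-1}\text{ are }2\text{-Lipschitz},\qquad\Psi_\pi-\mathrm{id}\text{ and }I_\pi\text{ are }2\Lambda|\pi|\text{-Lipschitz}.\tag{16}$$

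Put $\kappa:=\varepsilon/10$ and $C:=\Lambda(\varepsilon+1)$, and choose $r$ so that (2) holds. By (3) there is $\delta_0\in(0,r)$ such that, for $k\in[\kappa,9\kappa]$, $\|z\|\le\delta_0$ and $x\in\overline B_r(0)$,
$$f(x)+k\|x-z\|\le k(\|z\|+\delta_0)\ \Longrightarrow\ x\in W_0\cap B_r(0).\tag{17}$$

**Lemma 5.1.** *If $\|z\|+2|\pi|\le\delta_0$ and $\kappa\le k\le9\kappa-C|\pi|$, then*
$$E_k(\Psi_\pi(z))\le E_{k+C|\pi|}(z)+I_\pi(z).$$

*Proof.* By concatenation, it suffices to treat $\pi=((e,\pm\ell))$ with $\ell>0$. Put $(Y,h):=\pm(Y_e,h_e)$, and let $\gamma'=Y(\gamma)$ on $[0,\ell]$ with $\gamma(0)=z$. Then $\|\gamma(t)\|\le\delta_0$. Fix $\sigma\in(0,\delta_0)$ and define
$$\nu(u):=(\|u\|^2+\sigma^2)^{1/2},\qquad k(t):=k+C(\ell-t),$$
$$G(t,x):=k(t)\nu(x-\gamma(t))-\int_0^th(\gamma(s))\,ds,\qquad \mu(t):=\inf_{x\in\overline B_r(0)}\big(f(x)+G(t,x)\big).$$
The derivative $\partial_tG$ is Lipschitz in $t$, uniformly for $x\in\overline B_r(0)$, with some constant $C_\sigma$.

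Fix $t\in[0,\ell)$. Stegall's principle gives $p_j\to0$ and minimizers $x_j$ of $f+G(t,\cdot)+\langle p_j,\cdot\rangle$ over $\overline B_r(0)$. Then $f(x_j)+G(t,x_j)\to \mu(t)$. Comparing with $x=0$ and using (17), we get $x_j\in W_0\cap B_r(0)$ for large $j$. Hence
$$v_j:=-k(t)\nabla\nu(x_j-\gamma(t))-p_j\in K(x_j),\qquad\|v_j\|\le9\kappa+\|p_j\|<\varepsilon.$$
Thus $x_j\in D_0$, and (15) gives $\langle v_j,Y(x_j)\rangle=h(x_j)$. It follows that
$$\begin{aligned}\partial_tG(t,x_j)&=-C\nu(x_j-\gamma(t))+\langle v_j+p_j,Y(\gamma(t))\rangle-h(\gamma(t))\\&\le-C\nu(x_j-\gamma(t))+\Lambda(\varepsilon+1)\|x_j-\gamma(t)\|+2\|p_j\|\le2\|p_j\|.\end{aligned}$$

Testing $\mu(t+\tau)$ with $x_j$ and letting $j\to\infty$ yields $\mu(t+\tau)\le \mu(t)+C_\sigma\tau^2$ for $0<\tau\le\ell-t$. Summation over arbitrarily fine partitions gives $\mu(\ell)\le \mu(0)$. Letting $\sigma\downarrow0$ proves the lemma. □

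Fix $\ell_0>0$ with $8\ell_0\le\delta_0$ and $2C\ell_0\le\kappa$. Call a path *short* if $|\pi|\le\ell_0$. Short paths satisfy (16), because $\Lambda\ell_0<1/20$.

**Lemma 5.2.** *Let $\pi$ be short and $y:=\Psi_\pi(0)$. Then:*

(i) *$f(y)=I_\pi(0)$, and $f(x)\ge f(y)-2\kappa\|x-y\|$ for all $x\in\overline B_r(0)$;*

(ii) *$y\in W_0$, and there are $y_j\in D_0$ with $y_j\to^f y$;*

(iii) *$f(\Psi_\pi(z))\ge f(y)+E_{8\kappa}(z)-2\Lambda|\pi|\,\|z\|$ whenever $\|z\|\le\delta_0/2$.*

*Proof.* Apply Lemma 5.1 to $\pi^-$ at the point $\Psi_\pi(z)$. For $\|z\|\le\delta_0/2$ and $k\in[\kappa,8\kappa]$, this gives
$$E_k(z)+I_\pi(z)\le E_{k+\kappa}(\Psi_\pi(z))\le f(\Psi_\pi(z)).\tag{18}$$
Take $z=0$, and use (18) with $k=\kappa$ and Lemma 5.1 with $k=3\kappa$. We obtain
$$I_\pi(0)\le E_{2\kappa}(y)\le E_{3\kappa}(y)\le I_\pi(0).$$
A minimizing sequence $(x_j)$ for $E_{3\kappa}(y)$ therefore satisfies
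$$E_{2\kappa}(y)+\kappa\|x_j-y\|\le f(x_j)+3\kappa\|x_j-y\|\to E_{2\kappa}(y).$$
Hence $x_j\to y$, and lower semicontinuity gives $f(y)\le E_{2\kappa}(y)\le f(y)$. This proves (i).

Since $f(y)=E_{2\kappa}(y)\le2\kappa\|y\|$, implication (17) with $x=z=y$ gives $y\in W_0\cap B_r(0)$. By (i) and Proposition 2.4(i), there are $y_j\to^f y$ carrying subgradients of norm less than $3\kappa$. This proves (ii). Assertion (iii) follows from (18) with $k=8\kappa$, together with (i) and (16). □

The next lemma provides the integrability that was not assumed.

**Lemma 5.3.** *If $\pi$ is short and $\sum t_ie_i=0$, then $\Psi_\pi(0)=0$.*

*Proof.* For $s\in[0,1]$, let $s\pi$ be the path with times $st_i$, and put $y(s):=\Psi_{s\pi}(0)$. This is a Lipschitz curve in $N$ with $y(0)=0$. A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. So if $y(1)\ne0$, there is $s\in(0,1)$ at which $u:=y'(s)$ exists and is nonzero.

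The vector $w:=8\kappa u/\|u\|$ lies in $N\cap V$, hence in $K(0)$ by Theorem 4.2. By (4),
$$E_{8\kappa}(z)\ge\langle w,z\rangle-o(\|z\|)\quad\text{as }z\to0.$$
For small $\tau>0$, put $d:=y(s+\tau)-y(s)\ne0$ and $z:=\Psi_{s\pi}^{-1}(y(s+\tau))$. By (16), we have $\|z\|\le2\|d\|$ and $\|z-d\|\le2\Lambda\ell_0\|z\|$. Since $d/\|d\|\to u/\|u\|$ as $\tau\downarrow0$, Lemma 5.2(iii) yields
$$f(y(s+\tau))-f(y(s))\ge\langle w,d\rangle-2C\ell_0\|z\|-o(\|d\|)\ge6\kappa\|d\|-o(\|d\|).$$
But Lemma 5.2(i), applied at $y(s+\tau)$, bounds the left-hand side by $2\kappa\|d\|$. This is a contradiction. □

## 6. RELATIVE LIPSCHITZIAN PROPERTIES OF SUBDIFFERENTIALS

Smoothness along a manifold combined with sharpness across it is the idea behind Lewis's *partial smoothness* [11]. Drusvyatskiy and Lewis [7] relate it to identifiable manifolds, and they describe minimal identifiable sets through relative inner semicontinuity of the subdifferential. A constant-rank description appears in [12]. Linear growth away from identifiable sets and active manifolds is studied in [13] and [18, Theorem 3.6].

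In these works the statements about manifolds are finite-dimensional, and a smooth manifold, either in the space or in the subdifferential graph, is part of the hypotheses. In Hilbert spaces, Salas [17] recognizes submanifolds through smoothness of the squared distance function. In the theorem below, the manifold and the smoothness of $f$ along it are both derived from inclusion (1) alone.

**Theorem 6.1.** *Let $f:H\to(-\infty,\infty]$ be lsc, let $\bar v\in\hat\partial f(\bar x)$, and let $\hat\partial f$ be relatively Lipschitz-like around $(\bar x,\bar v)$ with constants $(L,\varepsilon)$. Put*
$$N:=\overline{\operatorname{span}}\,\big(\hat\partial f(\bar x)-\bar v\big),\qquad T:=N^\perp.$$
*Then there are $\delta>0$ and a $C^{1,1}$ mapping $\theta:T\cap B_\delta(0)\to N$ with $\theta(0)=0$ and $\theta'(0)=0$ such that the following hold for $\Theta(a):=\bar x+a+\theta(a)$ and the manifold $M:=\Theta(T\cap B_\delta(0))$.*

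(i) *The function $\varphi:=f\circ\Theta$ is finite and $C^{1,1}$. For every $x=\Theta(a)\in M$,*
$$\partial_sf(x)\cap B_\varepsilon(\bar v)=\{v\in B_\varepsilon(\bar v)\mid\Theta'(a)^*v=\nabla\varphi(a)\}.\tag{19}$$
*If $x\in M\cap D_\varepsilon$, in particular if $x=\bar x$, then* (19) *also holds with $\hat\partial f$ in place of $\partial_sf$.*

(ii) *The function $f$ is uniformly subdifferentiable at $\bar x$ for $\bar v$ if and only if there is $c>0$ such that*
$$f(\Theta(a)+b)\ge f(\Theta(a))+\langle\bar v,b\rangle+c\|b\|\quad\text{for all small }a\in T,\ b\in N.\tag{20}$$
*These conditions hold whenever $\dim N<\infty$, and they imply that $M\subset D_\varepsilon$ near $\bar x$.*

(iii) *If $N=\{0\}$, then $f$ is $C^{1,1}$ near $\bar x$ and $D_\varepsilon$ is a neighborhood of $\bar x$. Otherwise $D_\varepsilon$ is meager in some neighborhood of $\bar x$.*

*Proof.* Replace $f$ by $f(\bar x+\cdot)-f(\bar x)-\langle\bar v,\cdot\rangle$. Then (6) and (12) hold with $D=D_\varepsilon-\bar x$, and Sections 4 and 5 apply.

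*Construction of $M$.* Put $\delta:=\ell_0/4$. For $a\in T\cap B_\delta(0)$, let $\pi_a:=((a/\|a\|,\|a\|))$, with $\pi_0$ the empty path. Define $\Theta(a):=\Psi_{\pi_a}(0)$. This has the form $a+\theta(a)$ with $\theta(a)\in N$ and $\theta(0)=0$.

Let $e\in T$ be a unit vector, and suppose that $a$ and $a+te$ both lie in $T\cap B_\delta(0)$. The concatenation of $\pi_a$, $(e,t)$ and $\pi_{a+te}^-$ satisfies the hypotheses of Lemma 5.3. That lemma and Lemma 5.2(i) give
$$\Theta(a+te)=\phi_t^e(\Theta(a)),\qquad\varphi(a+te)=\varphi(a)+\int_0^th_e\big(\phi_s^e(\Theta(a))\big)\,ds.$$
In particular, $\Theta$ is $2$-Lipschitz. Since $\Theta(a)\in\overline{D_0}$ by Lemma 5.2(ii), differentiation at $t=0$ and (14) yield the Gâteaux derivatives
$$\theta'(a)=S(\Theta(a)),\qquad\nabla\varphi(a)=q(\Theta(a)).$$
Both are Lipschitz in $a$ and vanish at $0$. Hence $\theta$ and $\varphi$ are $C^{1,1}$.

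*Proof of* (i). The equation in (19) now reads $v_T+S(x)^*v_N=q(x)$. For $x\in M\cap D\subset D_0$, the assertion about $\hat\partial f$ follows from Theorem 4.2 and (13).

Let $x\in M$ be arbitrary, so that $x\in W_0$. If $x_j\to^f x$, $v_j\in K(x_j)$ and $v_j\to v\in V$, then $x_j\in D_0$ for large $j$. The equation for $v$ follows from (13) in the limit.

Conversely, let $v\in V$ satisfy the equation. By Lemma 5.2(ii), choose $x_j\in D_0$ with $x_j\to^f x$. The vectors $q(x_j)-S(x_j)^*v_N+v_N\in A(x_j)$ converge to $v$. By Theorem 4.2, they lie in $K(x_j)$ for large $j$. Thus $v\in\partial_sf(x)$.

*Proof of* (ii). Assume uniform subdifferentiability, with $\rho\le8\kappa$. Since $N\cap\overline B_\rho(0)\subset K(0)$, we may use (4) with $w=\rho z/\|z\|$ and $\eta=\rho/8$ for small nonzero $z\in N$. This gives $E_{8\kappa}(z)\ge\frac\rho2\|z\|$ for all small $z\in N$.

For small $a\in T$ and $b\in N$, put $z:=\Psi_{\pi_a}^{-1}(\Theta(a)+b)$. Then $z\in N$, and $\|b\|/2\le\|z\|\le2\|b\|$ by (16). Lemma 5.2(iii) yields
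$$f(\Theta(a)+b)\ge\varphi(a)+\big(\tfrac\rho2-2\Lambda\|a\|\big)\|z\|\ge\varphi(a)+\tfrac\rho8\|b\|,$$
which is (20).

Conversely, assume (20). For $w\in N$ with $\|w\|\le c$, put
$$\psi_w(z):=\varphi(z_T)+\langle w,z_N-\theta(z_T)\rangle.\tag{21}$$
On a neighborhood of $0$ independent of $w$, we have $f\ge\psi_w$, with equality on $M$. The gradients $\nabla\psi_w$ have a common Lipschitz constant $R$, and $\nabla\psi_w(0)=w$. Hence $f(z)\ge\langle w,z\rangle-\frac R2\|z\|^2$ near $0$ for all these $w$. As $K(0)\subset N$, this proves uniform subdifferentiability.

Moreover, $\nabla\psi_0(x)\in K(x)\cap V$ for $x\in M$ near $0$, so these points lie in $D$. The case $\dim N<\infty$ was noted after Definition 2.3.

*Proof of* (iii). If $N=\{0\}$, then $M=B_\delta(0)$, and the assertion follows from (i) and (ii). Otherwise $K(0)\cap V$ contains some $w\ne0$. Put $\eta:=\|w\|/3$. By (6), $K(x)$ meets both $B_\eta(0)$ and $B_\eta(w)$ for every $x\in D$ with $L\|x\|<\eta$. These points form a meager set by Lemma 2.5. □

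The solution set of the equation in (19) is the gradient of $f$ along $M$ plus the normal space to $M$. At $\bar x$ the formula becomes
$$\hat\partial f(\bar x)\cap B_\varepsilon(\bar v)=(\bar v+N)\cap B_\varepsilon(\bar v).$$
So the relative interior condition on $\bar v$, usually imposed in the theory of partial smoothness, is a conclusion here. Under the hypotheses of [1, Theorem 5.4], the set $D_\varepsilon$ is a neighborhood of $\bar x$, and assertion (iii) recovers that theorem once more.

For prox-regular functions we obtain a characterization. In this case $\partial f$ and $\hat\partial f$ have the same elements near $\bar v$ whenever $(x,f(x))$ is near $(\bar x,f(\bar x))$, so either may be used in Definition 2.2 for small $\varepsilon$.

**Corollary 6.2.** *Let $f:H\to(-\infty,\infty]$ be lsc and prox-regular at $\bar x$ for $\bar v$. The following are equivalent:*

(i) *$\hat\partial f$ is relatively Lipschitz-like around $(\bar x,\bar v)$ with some constants.*

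(ii) *There are an orthogonal splitting $H=T\oplus N$ and a $C^{1,1}$ mapping $\theta$ from a neighborhood of $0$ in $T$ into $N$, with $\theta(0)=0$ and $\theta'(0)=0$, such that, for $\Theta(a):=\bar x+a+\theta(a)$, the function $f\circ\Theta$ is $C^{1,1}$ and* (20) *holds with some $c>0$.*

*In this case $D_\varepsilon$ lies in the range $M$ of $\Theta$ for all small $\varepsilon>0$, that is, $M$ is identifiable.*

*Proof.* Prox-regularity implies uniform subdifferentiability, so (i) implies (ii) by Theorem 6.1.

Assume (ii), normalize as before, and let $\varepsilon$ be small. Take $x\in D$ and $v\in K(x)$ with $\|v\|<\varepsilon$. Put $b:=x-\Theta(x_T)\in N$. By (20) and prox-regularity,
$$c\|b\|\le f(x)-f(\Theta(x_T))\le\varepsilon\|b\|+\tfrac\vartheta2\|b\|^2.$$
Since $\|b\|=O(\varepsilon)$, this forces $b=0$. Hence $D\subset M$.

Restricting the subgradient inequality for $v$ to $M$ gives $v_T+\theta'(x_T)^*v_N=\nabla(f\circ\Theta)(x_T)$. In the notation (21), this says $v=\nabla\psi_w(x)$ with $w:=v_N$. As before, $\psi_w$ minorizes $f$ near $0$ and agrees with it on $M$. So for every $y\in D$, the vector $\nabla\psi_w(y)$ belongs to $K(y)$ and lies within $R\|x-y\|$ of $v$. This proves (i). □

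We finish with three examples, each taken at $\bar x=0$ and $\bar v=0$.

**Example 6.3.** *Condition* (1) *does not imply prox-regularity.* Let $\Omega:=\{0\}\cup\{1/n\mid n\in\mathbb N\}$ and $f(x):=|x|+2\operatorname{dist}(x,\Omega)$ on $\mathbb R$. At points of $\Omega$, the Fréchet subdifferential contains $[-1,1]$. Elsewhere it misses $(-1,1)$. Thus (1) holds with $L=0$ and $\varepsilon=1/2$, and $M=\{0\}$. Every $D_\varepsilon$ is infinite, so $f$ is not prox-regular at $0$ for $0$, by Corollary 6.2.

**Example 6.4.** *In infinite codimension, linear growth can fail, and* (19) *can fail for $\hat\partial f$.* Let $(e_n)$ be the standard basis of $\ell_2$, and let $\Omega:=\{0\}\cup\{e_n/n\mid n\in\mathbb N\}$. On $\mathbb R\times\ell_2$ put
$$f(a,b):=-a^2\|b\|+\delta_\Omega(b).$$
Since $e_n\to0$ weakly, we have $\hat\partial f(a,b)=\{-2a\|b\|\}\times\ell_2$ at the origin and at all points with $b\in\Omega\setminus\{0\}$. For $a\ne0$ we have $\hat\partial f(a,0)=\emptyset$, because
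$$n\big(f(a,e_n/n)-\langle w,e_n/n\rangle\big)\to-a^2\quad\text{for every }w\in\ell_2.$$
Thus (1) holds, and $M$ is an interval in $\mathbb R\times\{0\}$. However, $M\cap D_\varepsilon=\{0\}$ and (20) fails.

**Example 6.5.** *No Hölder exponent below one suffices for Theorem* 6.1(ii). For an integer $m\ge2$, let $f$ be the indicator function of $\Omega:=\{(a,b)\in\mathbb R^2\mid b=0\text{ or }b=a^m\}$. On $\Omega$, the values of $\hat\partial f$ are the normal lines to the two curves. The angle between the lines at $(a,a^m)$ and $(a',0)$ is at most
$$m|a|^{m-1}\le m\|(a,a^m)-(a',0)\|^{1-1/m}.$$
Along each curve the lines vary in a locally Lipschitz way. Hence (1) holds with $\|x-y\|^{1-1/m}$ in place of $\|x-y\|$. Yet (20) would force $\Omega$ to be a single curve near the origin.
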